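# The Kamada–Kawai Objective: Linkages, Aspect Ratio, and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional scaling with the Kamada–Kawai objective is a standard method of nonlinear dimension reduction. Bakshi, Cohen-Addad, Hopkins, Jayaram and Lattanzi asked for a constant-factor approximation algorithm that runs in polynomial time on inputs of large aspect ratio. We show that, unless P = NP, there is no such algorithm in any fixed target dimension $k\ge3$. For every $\delta>0$, the optimal stress is NP-hard to approximate within a factor $n^{1/6-\delta}$, even when the input is a set of $n$ points in $\mathbb R^{k+1}$ with polynomially bounded integer coordinates. Earlier work excluded only a fully polynomial approximation scheme.

Under the Exponential Time Hypothesis, constant factors are already out of reach when the aspect ratio is a fixed power of $\log n$. This matches the known algorithms up to the value of the power. Finally, we show that for general dissimilarities there is no polynomial-time approximation scheme in the plane unless P = NP.

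## 1 Introduction

A basic task in data analysis is to represent $n$ objects by points of a low-dimensional space whose distances reflect given dissimilarities. In *multidimensional scaling* (MDS) [16], this is done by least squares. The input consists of symmetric dissimilarities $d_{ij}>0$ for $i\ne j$, and the *Kamada–Kawai stress* [15] of an embedding $x_1,\dots,x_n\in\mathbb R^k$ is
$$\mathcal E(x):=\sum_{i<j}\left(1-\frac{\|x_i-x_j\|}{d_{ij}}\right)^2 .$$
We write $\mathrm{OPT}_k$ for its minimum and $\Delta:=\max d_{ij}/\min d_{ij}$ for the *aspect ratio*. The input is *Euclidean* if the $d_{ij}$ are distances between points of a Euclidean space. Throughout, $k$ is fixed, and constants may depend on it.

The stress is not convex, and in practice it is minimized by local methods such as majorization [11]. Demaine, Hesterberg, Koehler, Lynch and Urschel [9] gave the first global guarantee for small $k$, an approximation scheme whose running time is exponential in a power of $\Delta$. This dependence matters most on the inputs for which MDS is intended, since any $n$ distinct points of $\mathbb R^k$ have $\Delta=\Omega(n^{1/k})$. Bakshi, Cohen-Addad, Hopkins, Jayaram and Lattanzi [4] obtained a quasi-polynomial dependence on $\Delta$ with a weaker guarantee, and posed the following problem.

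> **Problem** ([4, Problem 3.1]). Design a constant-factor approximation algorithm for the Kamada-Kawai function which is polynomial time for superlogarithmic aspect ratio.

### 1.1 Hardness of approximation: main results

Our main result rules out constant factors, and even small polynomial ones, in three or more dimensions. It holds for Euclidean inputs from which only one dimension has to be removed.

**Theorem 1.1.** *Fix $k\ge3$ and $\delta>0$. Given $n$ distinct points of $\mathbb Z^{k+1}$ with coordinates bounded by a polynomial in $n$, and a rational $s>0$, it is NP-hard to distinguish between*
$$\mathrm{OPT}_k\le s\qquad\text{and}\qquad \mathrm{OPT}_k> n^{1/6-\delta}\,s .$$

The stress of a given embedding is easy to evaluate, so finding an approximately optimal embedding is hard as well.

These instances have polynomial aspect ratio. We can reduce it exponentially under the Exponential Time Hypothesis (ETH) [13], which implies that 3-SAT on $v$ variables cannot be solved in time $2^{o(v)}$.

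**Theorem 1.2.** *Fix $k\ge3$ and assume ETH. There is a constant $C$ such that no polynomial-time algorithm approximates $\mathrm{OPT}_k$ within a factor $O(\Delta^{1/100})$ on Euclidean inputs with $\Delta\le(\log_2 n)^C$. In particular, no constant-factor approximation algorithm runs in time $\mathrm{poly}(n)\cdot2^{\Delta^{1/C}}$.*

In the plane, a different reduction rules out approximation schemes. It uses dissimilarities that violate the triangle inequality, which the formulation in [4] allows.

**Theorem 1.3.** *There is a constant $\epsilon>0$ such that, for general dissimilarities with $\Delta=O(\sqrt n)$, it is NP-hard to approximate $\mathrm{OPT}_2$ within an additive error $\epsilon n^2$. Since $\mathrm{OPT}_2\le n^2/2$, approximation within a factor $1+\epsilon$ is also NP-hard.*

**Remark 1.4.** We do not determine whether a constant factor is achievable for $k=1$ or $k=2$. We also do not determine the least admissible $C$ in Theorem 1.2.

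### 1.2 Examples

Two special cases illustrate these statements.

**Example 1.5** (From four dimensions to three). Consider a data set in $\mathbb R^4$ that is to be displayed in $\mathbb R^3$. Unless P = NP, every deterministic polynomial-time method exceeds the optimal stress by a factor $n^{1/7}$ on some such data sets. This covers PCA and classical scaling, followed by any polynomial number of majorization steps.

**Example 1.6** (Polylogarithmic aspect ratio). The algorithm of [9] finds an embedding of stress $\mathrm{OPT}_k+\epsilon n^2$ in time $n^2\exp((\Delta/\epsilon)^{O(1)})$. A packing argument gives $\mathrm{OPT}_k=\Omega(n^2/\Delta^k)$ when $\Delta=o(n^{1/k})$. (This is stated for graphs in [9, Lemma 4], but the proof uses only the range of the distances.) Hence there is a multiplicative polynomial-time approximation scheme when $\Delta\le(\log n)^c$, for a small $c>0$. By Theorem 1.2, for $k\ge3$ the problem passes from having an approximation scheme to having no constant-factor approximation between two powers of $\log n$.

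### 1.3 Comparison with previous work

The closest earlier lower bound is that of Demaine et al. [9]. They proved that, for $k=1$ and graph metrics of bounded diameter, it is NP-hard to compute the optimum within an additive error $1/\mathrm{poly}(n)$. As noted in [4], this excludes a fully polynomial approximation scheme but leaves constant factors open.

On the algorithmic side, let $\mathrm{opt}\in[0,1]$ be the optimum divided by the number of pairs. Bartal, Fandina and Neiman [5] achieve normalized stress $\mathrm{opt}+O(1/k)$ by semidefinite programming and random projection. Bakshi et al. [4] achieve $\tilde O(\log\Delta)\,\mathrm{opt}^{\Omega(1)}+\epsilon$ in time $n^{O(1)}\exp((\epsilon^{-1}\log\Delta)^{O(1)})$. These additive guarantees are consistent with Theorems 1.1 and 1.2, whose instances have $\mathrm{opt}=o(1)$.

For the unweighted stress $\sum(d_{ij}-\|x_i-x_j\|)^2$, Cayton and Dasgupta [6] proved that exact minimization is NP-hard, and Anderson, Bakshi and Hopkins [1] gave an additive approximation scheme. Our reduction depends on the weights $d_{ij}^{-2}$ and does not apply to that objective.

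Polynomial hardness factors are known for worst-case distortion, by Bădoiu, Chuzhoy, Indyk and Sidiropoulos [3] on the line and by Matoušek and Sidiropoulos [17] in every fixed dimension. These do not transfer to the stress. A completely collapsed pair has infinite distortion but stress only $1$, while an embedding of distortion $2$ can have stress $\Omega(n^2)$.

Some of our ingredients are borrowed. Saxe [19] proved that realizing a graph on the line with prescribed edge lengths is NP-hard. To obtain a planar version we use flows of prescribed magnitudes, and let flows of different magnitudes cross, as Garg and Tamassia [12] do. Lifting a hard one-dimensional problem by adding $k-1$ rigid directions is also a strategy of [17], and large groups of points serve as anchors in [6, 9]. The new step is a way to simulate a *sparse* system of distance constraints inside an objective that constrains every pair.

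### 1.4 Outline of the techniques

The difficulty in proving a large gap is that no distance can be left unspecified. A reduction does not know the satisfying assignment, so it must prescribe incorrectly some of the distances that depend on that assignment. These errors have to cost much less than one violated constraint.

We arrange this by working near a hyperplane. Give each point a *base position* in the hyperplane and a bounded *height* above it. Two points at base distance $t$ are then at distance $t(1+O(t^{-2}))$, so an error in their relative height costs only $O(t^{-4})$. In particular, two chains of $L$ evenly spaced points, at distance $L$ from each other, interact with total cost $O(L^{-2})$.

Within one chain the cost can be much larger. If the heights are prescribed to zigzag, each link responds to a change of height at first order, and shifting one end relative to the other by a unit costs $\Omega(1/L)$. Such a *wire* therefore transmits a height much more strongly than it disturbs other wires.

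We draw a planar graph in the base and run a wire along each edge. Wires stop well short of the vertices, so that adjacent wires interact weakly. At each vertex a heavy *hinge* ties their heights together. Distant *anchors* fix the base positions while leaving the heights almost free. The heights must then realize the graph on a line, which is an NP-hard task.

## 2 Preliminaries

We use three known results. The first is a case of Schaefer's dichotomy theorem.

**Theorem 2.1** ([20]). *It is NP-complete to decide whether a system of equations of the form $s_a+s_b+s_c+s_d=0$, with repeated variables allowed, has a solution with all variables in $\{\pm1\}$.*

**Theorem 2.2** ([8]). *A simple planar graph on at most $m$ vertices has a crossing-free straight-line drawing with vertices in $\{0,\dots,2m\}^2$, and one can be found in polynomial time.*

**Theorem 2.3** ([18, 2]). *There are constants $B,\zeta>0$ such that it is NP-hard to approximate, within an additive error $\zeta m$, the maximum cut of an $m$-vertex graph of maximum degree at most $B$.*

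It will be convenient to give points masses.

**Definition 2.4.** A *weighted instance* is a finite set of *sites* $q_\alpha$ in a Euclidean space, at mutual distances $d_{\alpha\beta}\ge1$, with positive integer masses $w_\alpha$. Its optimum $\mathrm{OPT}_w$ is the minimum over $x_\alpha\in\mathbb R^k$ of
$$\mathcal E_w(x):=\sum_{\alpha<\beta}w_\alpha w_\beta\left(1-\frac{\|x_\alpha-x_\beta\|}{d_{\alpha\beta}}\right)^2 .$$

Masses can be removed by replacing sites with small clouds.

**Lemma 2.5.** *Consider a weighted instance of total mass $n_0$, an integer $N\ge1$, and $0<\theta\le1/4$. Replace each site $q_\alpha$ by a cloud of $Nw_\alpha$ distinct points within distance $\theta$ of it. Suppose each cloud has an embedding into the ball of radius $\theta$ about the origin of $\mathbb R^k$, and that the stresses of these embeddings sum to at most $N^2I$. Then the resulting unweighted instance satisfies*
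$$\frac{\mathrm{OPT}_w-64\theta^2n_0^2}{8}\ \le\ \frac{\mathrm{OPT}_k}{N^2}\ \le\ 8\,\mathrm{OPT}_w+64\theta^2n_0^2+I .$$

*Proof.* Suppose $d\ge1$ and $|d-d'|,|r-r'|\le2\theta$. Then $|1-r'/d'|\le2|1-r/d|+8\theta$, so
$$(1-r'/d')^2\le8(1-r/d)^2+128\theta^2 . \tag{1}$$
The same holds with $(r,d)$ and $(r',d')$ exchanged.

For the upper bound, take an optimal weighted embedding $x$ and translate the embedding of cloud $\alpha$ by $x_\alpha$. Apply (1) to the at most $N^2n_0^2/2$ pairs from different clouds.

For the lower bound, take an optimal unweighted embedding. Choose one point from each cloud, independently and uniformly, and place site $\alpha$ at the image of the chosen point. A given pair from clouds $\alpha\neq\beta$ is chosen with probability $1/(N^2w_\alpha w_\beta)$. By (1), the expected weighted stress is at most $8\,\mathrm{OPT}_k/N^2+64\theta^2n_0^2$. ∎

## 3 Folding planar linkages

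**Definition 3.1.** A *linkage* is a connected graph $G=(V,E)$ with positive integer edge lengths $a_{uv}$. A *folding* is a map $z:V\to\mathbb R$ with $|z_u-z_v|=a_{uv}$ for every edge $uv$.

We need folding to be hard for planar graphs, even when a two-dimensional realization is supplied. That realization will make our final instance Euclidean. It need not be injective or crossing-free.

**Lemma 3.2.** *It is NP-hard to decide whether a linkage has a folding, even if $G$ is simple and planar, the lengths are given in unary, and we are given a map $\varphi:V\to\mathbb Z^2$ with $\|\varphi_u-\varphi_v\|=a_{uv}$ for every edge.*

*Proof.* Start with a system as in Theorem 2.1, in which every variable occurs. Form a weighted multigraph $H$ with a vertex for each variable, a vertex for each equation, and one more vertex $o$. For each occurrence of a variable in an equation, join the two by an edge of weight $2$. Join a variable with $r$ occurrences to $o$ by an edge of weight $2r$.

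Call an orientation *balanced* if the incoming and outgoing weights agree at every vertex. Balance at a variable forces its occurrence edges to be all incoming or all outgoing. Balance at an equation says that exactly two of its four edges are incoming. Balance at $o$ follows from balance elsewhere. Thus $H$ has a balanced orientation if and only if the system is solvable.

Draw $H$ in the plane with polynomially many crossings, each involving exactly two edges. Where edges of weights $a\ne b$ cross, insert a new vertex. Balance there reads $\mu a+\nu b=0$ with $\mu,\nu\in\{0,\pm2\}$. This forces $\mu=\nu=0$, so both edges keep their directions through the crossing.

Where two edges of the same weight $a$ cross, first replace a short piece of one of them, around the crossing, by two parallel edges of weight $a/2$. Balance forces both to follow the direction of the original edge. The two resulting crossings have unequal weights and are treated as above. We obtain a connected plane multigraph $H'$ with integer weights, which has a balanced orientation exactly when $H$ does.

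Let $H^*$ be the planar dual of $H'$, with the weights as lengths. The circulations of a connected plane graph are exactly the flows obtained by assigning a number to each face and taking differences across edges. Hence $H'$ has a balanced orientation if and only if $H^*$ has a folding.

Finally, replace each edge of $H^*$, of length $a$, by two paths of three edges, with lengths
$$(20a,\,24a,\,20a)\qquad\text{and}\qquad(15a,\,24a,\,15a).$$
The resulting graph $G$ is simple and planar. On a line, the first path can span exactly the distances $16a,24a,64a$, and the second $6a,24a,54a$. Together they enforce the distance $24a$, so $G$ has a folding if and only if $H^*$ does. Let $\varphi$ send every vertex of $H^*$ to the origin, and the inner vertices of the two paths to $(\pm12a,16a)$ and $(\pm12a,9a)$ respectively. ∎

Because the lengths are integers, a linkage without a folding has no approximate folding either.

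**Lemma 3.3.** *If a linkage has no folding, then every $z:V\to\mathbb R$ satisfies*
$$\sum_{uv\in E}\big||z_u-z_v|-a_{uv}\big|\ge1 .$$

*Proof.* Orient each edge towards its endpoint with larger $z$, breaking ties arbitrarily. If the signed lengths summed to zero around every cycle, they would define a folding. So on some cycle they sum to a nonzero integer, while the increments of $z$ sum to zero. ∎

## 4 Proof of the main hardness result

Fix $k\ge3$ and a linkage as in Lemma 3.2, and let $m:=1+\sum_{uv\in E}a_{uv}$. Then $|V|,|E|\le m$. Since $G$ is connected, the images of $\varphi$ and of any folding have diameter at most $m$. We write $X\lesssim Y$ if $X\le m^{C}Y$ for a constant $C$ depending only on $k$.

Let $\psi:V\to\{0,\dots,2m\}^2\subset\mathbb Z^{k-1}$ be a drawing given by Theorem 2.2. Every edge has length less than $3m$, and a nondegenerate lattice triangle has area at least $1/2$. This gives two separation properties.

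* **(D1)** A vertex is at distance at least $1/(3m)$ from every edge not incident to it. Hence so are any two edges without a common endpoint.
* **(D2)** If $f,g$ are the vectors of two distinct edges leaving the same vertex, then $\|if-jg\|\ge\max(i,j)/(3m)$ for all $i,j\ge0$.

Let $\lambda:=m^A$, where $A$ is a large integer constant to be chosen later, and put
$$\ell:=\lambda^3,\qquad L:=\lambda^4,\qquad M:=\lambda^5,\qquad R:=\lambda^6,\qquad W:=R^2=\lambda^{12}.$$
We build a weighted instance in which each site $\alpha$ has a *base position* $p_\alpha\in\mathbb Z^{k-1}$ and a *label* $v(\alpha)\in V$. The site itself is the point
$$q_\alpha:=(p_\alpha,\varphi_{v(\alpha)})\in\mathbb Z^{k+1}.$$
There are three kinds of sites.

* **Hinges.** Each $v\in V$ has a site with base position $L\psi_v$, label $v$ and mass $M$.
* **Wires.** Order the endpoints of each edge $uv$ arbitrarily. For each integer $i\in[\ell,L-\ell]$, there is a site of mass $1$ with base position $(L-i)\psi_u+i\psi_v$. Its label is $u$ for even $i$ and $v$ for odd $i$.
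* **Anchors.** For $c=1,\dots,k-1$, there are sites $c^+,c^-$ of mass $W$ with base positions $\pm Re_c$. All anchors have the same, arbitrary, label.

The base positions are distinct lattice points, so $t_{\alpha\beta}:=\|p_\alpha-p_\beta\|\ge1$. Moreover,
$$d_{\alpha\beta}^2=t_{\alpha\beta}^2+\|\varphi_{v(\alpha)}-\varphi_{v(\beta)}\|^2 .$$
For $A$ large, the total mass is $n_0\le2kW$, and all hinges and wire sites have base positions within distance $R/2$ of the origin.

**Lemma 4.1.** *If the linkage has a folding, then $\mathrm{OPT}_w\lesssim\lambda^{-6}$.*

*Proof.* Given a folding $z$, set $x_\alpha:=(p_\alpha,z_{v(\alpha)})\in\mathbb R^k$. Pairs whose labels are equal or adjacent are embedded exactly. These include two sites of one wire, a hinge and a site of an incident wire, and two anchors. Every pair satisfies
$$\left|1-\frac{\|x_\alpha-x_\beta\|}{d_{\alpha\beta}}\right|\le\frac{\big|d_{\alpha\beta}^2-\|x_\alpha-x_\beta\|^2\big|}{d_{\alpha\beta}^2}\le\frac{m^2}{t_{\alpha\beta}^2},$$
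and so contributes $\lesssim w_\alpha w_\beta t_{\alpha\beta}^{-4}$. By (D1) and (D2), the remaining pairs contribute at most the following, up to factors polynomial in $m$.

| Pairs | Contribution |
|---|---|
| two wires with a common endpoint | $\sum_{i,j\ge\ell}\max(i,j)^{-4}=O(\ell^{-2})=O(\lambda^{-6})$ |
| two wires without a common endpoint | $L^2\cdot L^{-4}=\lambda^{-8}$ |
| a hinge and a non-incident wire | $ML\cdot L^{-4}=\lambda^{-7}$ |
| two hinges | $M^2L^{-4}=\lambda^{-6}$ |
| an anchor and a hinge or wire | $W(M+L)R^{-4}=O(\lambda^{-7})$ |

Summing the rows proves the lemma. ∎

For the converse, fix any embedding $x$ with $S:=\mathcal E_w(x)\le1$. Write
$$\varepsilon_{\alpha\beta}:=\left|1-\frac{\|x_\alpha-x_\beta\|}{d_{\alpha\beta}}\right|,\qquad\text{so that}\qquad\sum_{\alpha<\beta}w_\alpha w_\beta\varepsilon_{\alpha\beta}^2=S. \tag{2}$$
For a site $\alpha$ that is not an anchor, let $\gamma_\alpha:=R\max_\beta\varepsilon_{\alpha\beta}$, where $\beta$ ranges over the anchors. Since $W=R^2$,
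$$\sum_\alpha w_\alpha\gamma_\alpha^2\le S. \tag{3}$$
We first show that the anchors account for $k-1$ of the dimensions of $x$, so that a single coordinate has to reproduce the distances of $\varphi$.

**Lemma 4.2.** *There are real numbers $z_\alpha$ such that, for any two distinct non-anchor sites, with $t:=t_{\alpha\beta}$,*
$$\Big|(z_\alpha-z_\beta)^2-\|\varphi_{v(\alpha)}-\varphi_{v(\beta)}\|^2\Big|\ \lesssim\ t^2\varepsilon_{\alpha\beta}+t(\gamma_\alpha+\gamma_\beta)+\frac{t^2\sqrt S}{W}. \tag{4}$$

*Proof.* All $\varepsilon_{\alpha\beta}$ are at most $1$, so for every pair of sites,
$$\big|\|x_\alpha-x_\beta\|^2-d_{\alpha\beta}^2\big|\le3\varepsilon_{\alpha\beta}d_{\alpha\beta}^2. \tag{5}$$
Let $b_c:=(x_{c^+}-x_{c^-})/(2R)$. For any sites $\alpha,\beta$,
$$4R\langle x_\alpha-x_\beta,b_c\rangle=\|x_\alpha-x_{c^-}\|^2-\|x_\alpha-x_{c^+}\|^2-\|x_\beta-x_{c^-}\|^2+\|x_\beta-x_{c^+}\|^2 .$$
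With $q$ in place of $x$, the right side equals $4R(p_\alpha-p_\beta)_c$. All input distances are $O(R)$, so (5) gives, for non-anchor sites,
$$\langle x_\alpha-x_\beta,b_c\rangle=(p_\alpha-p_\beta)_c+O(\gamma_\alpha+\gamma_\beta). \tag{6}$$
By (2), the relative error between two anchors is at most $\sqrt S/W$. Applying the same identity to a pair of opposite anchors gives
$$\langle b_{c'},b_c\rangle=\mathbf 1_{c=c'}+O(\sqrt S/W).$$

For $A$ large, the vectors $b_1,\dots,b_{k-1}$ are therefore linearly independent, and the inverse of their Gram matrix is within $O(\sqrt S/W)$ of the identity. The orthogonal projection $P$ onto their span thus satisfies
$$\|P\xi\|^2=\big(1+O(\sqrt S/W)\big)\sum_c\langle\xi,b_c\rangle^2\qquad\text{for all }\xi\in\mathbb R^k.$$
Combining this with (6), and using $\gamma_\alpha,\gamma_\beta\le1\le t$, we get
$$\|P(x_\alpha-x_\beta)\|^2=t^2+O\big(t(\gamma_\alpha+\gamma_\beta)+t^2\sqrt S/W\big). \tag{7}$$

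The orthogonal complement of the span is a line. Let $z_\alpha$ be the coordinate of $x_\alpha$ along it, so that
$$(z_\alpha-z_\beta)^2=\|x_\alpha-x_\beta\|^2-\|P(x_\alpha-x_\beta)\|^2.$$
Now (4) follows from (5), (7) and $d_{\alpha\beta}^2\le t^2+m^2\lesssim t^2$. ∎

**Lemma 4.3.** *If the linkage has no folding, then $\mathrm{OPT}_w\gtrsim\lambda^{-4}$.*

*Proof.* Let $x$ be optimal. We may assume $S\le1$, and take $z$ from Lemma 4.2. Write $z_v$ for its value at the hinge of $v$. Fix an edge $uv$ of length $a$, and index the sites of its wire by $i\in[\ell,L-\ell]$. We apply (4) to three kinds of pairs.

Consecutive sites have different labels and $t\lesssim1$. By (2), (3) and the Cauchy–Schwarz inequality,
$$\sum_i\big|(z_{i+1}-z_i)^2-a^2\big|\lesssim\sum_i\Big(\varepsilon_{i,i+1}+\gamma_i+\gamma_{i+1}+\frac{\sqrt S}{W}\Big)\lesssim\sqrt{LS}=\lambda^2\sqrt S. \tag{8}$$

Sites two steps apart have the same label and $t\lesssim1$. So for every $i$,
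$$(z_{i+2}-z_i)^2\lesssim\sqrt S. \tag{9}$$

Finally, there are at least $\ell/2$ even indices $i\in[\ell,2\ell]$. These sites have label $u$ and lie at base distance $\lesssim\ell$ from the hinge of $u$. By (2) and (3), one of them, say $i_0$, satisfies $M\varepsilon_{u,i_0}^2+\gamma_{i_0}^2\le4S/\ell$. Also $\gamma_u\le\sqrt{S/M}$. Hence
$$(z_u-z_{i_0})^2\lesssim\sqrt S\left(\frac{\ell^{3/2}}{M^{1/2}}+\ell^{1/2}+\frac{\ell}{M^{1/2}}+\frac{\ell^2}{W}\right)\lesssim\lambda^2\sqrt S. \tag{10}$$
In the same way, some odd $i_1\in[L-2\ell,L-\ell]$ satisfies
$$(z_v-z_{i_1})^2\lesssim\lambda^2\sqrt S. \tag{11}$$

Let $\kappa$ be the largest of the left sides of (8)–(11) over all edges, so that $\kappa\lesssim\lambda^2\sqrt S$. Suppose that $\kappa<1/(9m^2)$.

Since $a\ge1$, (8) gives $\sum_i\big||z_{i+1}-z_i|-a\big|\le\kappa$. In particular, every step $z_{i+1}-z_i$ has magnitude at least $3/4$. By (9), the sum of two consecutive steps has magnitude at most $\sqrt\kappa<1/2$. The steps therefore alternate in sign. There is an odd number of steps from $i_0$ to $i_1$, so
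$$\big||z_{i_1}-z_{i_0}|-a\big|\le\kappa.$$
Together with (10) and (11), this yields $\big||z_u-z_v|-a\big|\le3\sqrt\kappa$. The sum of these errors over all edges is at most $3m\sqrt\kappa<1$, contradicting Lemma 3.3.

Thus $\kappa\ge1/(9m^2)$, which means $S\gtrsim\lambda^{-4}$. ∎

It remains to remove the masses.

*Proof of Theorem 1.1.* Apply Lemma 2.5 with $N=1$ and $\theta=\lambda^{-16}$, replacing site $\alpha$ by the points
$$q_\alpha+(j\theta/n_0)e_1,\qquad 0\le j<w_\alpha.$$
Each cloud is collinear, so we may take $I=0$. Also $\theta^2n_0^2=O(\lambda^{-8})$. By Lemmas 4.1 and 4.3, there is a constant $C_1$ such that, for all sufficiently large $A$,
$$\mathrm{OPT}_k\le m^{C_1}\lambda^{-6}\ \text{ if there is a folding},\qquad \mathrm{OPT}_k\ge m^{-C_1}\lambda^{-4}\ \text{ otherwise}. \tag{12}$$
The ratio of these bounds is $\lambda^{2-2C_1/A}$, and the number of points is $n=n_0\le2k\lambda^{12}$. If $A$ is large enough in terms of $k$ and $\delta$, the ratio exceeds $n^{1/6-\delta}$.

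Scaling the input by $n_0/\theta$ makes all coordinates integers of size $\mathrm{poly}(n)$ and leaves the optimum unchanged. The construction takes time polynomial in $m$, so Lemma 3.2 completes the proof. ∎

## 5 Small aspect ratio: proof of Theorem 1.2

We enlarge the clouds so that the number of points grows while the aspect ratio stays polynomial in $\lambda$.

*Proof of Theorem 1.2.* Start with a 3-SAT formula on $v$ variables, which we may assume has $O(v^3)$ clauses. Lemma 3.2 and Section 4 give a weighted instance with $\lambda\le\mathrm{poly}(v)$.

Let $\theta:=\lambda^{-16}$, $K:=\lambda^{32}$ and $h:=\theta/(2K)$, and let $N$ be a multiple of $K$. Divide the $Nw_\alpha$ points of cloud $\alpha$ into $K$ equal groups. Place group $j\in\{0,\dots,K-1\}$ at $q_\alpha+jhe_1$, and then move every point by $h/K$ along a new coordinate axis of its own. The resulting instance is Euclidean, and for every $N$,
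$$\Delta=O(RK/h)=O(\lambda^{86})\le\lambda^{87}.$$

Embed each cloud by discarding the new coordinates. A pair within one group has stress $1$, and such pairs form at most a $1/K$ fraction of the pairs of the cloud. Every other pair has relative error at most $2/K^2$. Thus Lemma 2.5 applies with $I=O(n_0^2/K)=O(\lambda^{-8})$, and (12) holds for $\mathrm{OPT}_k/N^2$ after enlarging $C_1$. Fix $A$ so that the ratio of the two bounds is at least $\lambda$. Since $\Delta^{1/100}\le\lambda^{0.87}$, an $O(\Delta^{1/100})$-approximation decides satisfiability for all large instances.

Choose $C$ so that $\lambda^{87/C}\le\sqrt v$ for large $v$, and take $N:=K\cdot2^{\lceil\sqrt v\rceil}$. Then $\Delta\le(\log_2n)^C$ and $n=Nn_0=2^{O(\sqrt v)}$. A polynomial-time algorithm would solve 3-SAT in time $2^{O(\sqrt v)}$, contrary to ETH. The last assertion follows because $2^{\Delta^{1/C}}\le n$ on these instances. ∎

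## 6 Hardness in the plane: proof of Theorem 1.3

For $k=2$ the base of Section 4 would be a line, which cannot hold the drawing of a general planar graph. We instead give each vertex of a graph two preferred positions, and join adjacent vertices by very small dissimilarities.

*Proof of Theorem 1.3.* Take a graph from Theorem 2.3 and subdivide every edge twice. This increases the maximum cut by exactly twice the original number of edges. After adjusting $\zeta$, we may therefore assume that our bounded-degree graph $G=(V,E)$, on $m$ vertices, comes with a proper coloring $c:V\to\{1,2,3\}$.

Let $f_1,f_2,f_3\in\mathbb R^2$ be unit vectors at mutual angles $120^\circ$. Then
$$H:=\min_{s\in\{\pm1\}^V}\sum_{uv\in E}\|s_uf_{c(u)}-s_vf_{c(v)}\|^2=\min_s\sum_{uv\in E}(2+s_us_v)=3|E|-2\,\mathrm{maxcut}(G).$$
Let $g_0:=0$, and for $c=1,2,3$ let $g_c$ be $f_c$ rotated by $90^\circ$. The function
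$$U_c(y):=(1-\|y\|)^2+\big(1-\|y-g_c\|/\sqrt2\big)^2$$
is continuous, grows quadratically, and vanishes exactly at $\pm f_c$. Hence for every $\eta>0$ there is a constant $C_\eta$ with
$$\mathrm{dist}(y,\{\pm f_c\})^2\le\eta+C_\eta U_c(y)\qquad\text{for all }y\in\mathbb R^2. \tag{13}$$

Let $\tau>0$ be small and assume $m\ge\tau^{-3}$. Below, $o(\cdot)$ refers to the limit $\tau\to0$, uniformly over such graphs. The instance has $n=5m$ points: the vertices of $G$, and $m$ copies of each of $g_0,\dots,g_3$. Its pairs are of three types.

* **Rigid pairs.** Copies of $g_c$ and $g_{c'}$, with $c\ne c'$, have dissimilarity $\|g_c-g_{c'}\|$. A vertex $v$ has dissimilarity $1$ to the copies of $g_0$, and $\sqrt2$ to the copies of $g_{c(v)}$.
* **Edges.** Each $uv\in E$ has dissimilarity $(\tau m)^{-1/2}$.
* **Idle pairs.** All other pairs have dissimilarity $\tau^{-2}$. Let $Z$ be their number.

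We claim that
$$\mathrm{OPT}_2=Z+\tau m\,\big(H+o(m)\big). \tag{14}$$
For the upper bound, place the copies of $g_c$ at $g_c$ and each $v$ at $s_vf_{c(v)}$, for an optimal $s$. The stress is at most $Z+\tau mH+|E|$.

For the lower bound, let $x$ be optimal. Let $T$ be the stress of the rigid pairs, and let $Q:=\sum_{uv\in E}\|x_u-x_v\|^2$. Pick uniformly random copies $r_0$ of $g_0$ and $r_1$ of $g_1$. Every point is joined to $r_0$ by one rigid pair, or by two rigid pairs through $r_1$. Averaging the triangle inequality over these choices gives
$$\sum_{i<j}\|x_i-x_j\|=O\Big(\sum_{\text{rigid }ij}\|x_i-x_j\|\Big)=O(m^2+T).$$
The idle pairs therefore have stress at least $Z-O(\tau^2(m^2+T))$. On the edges we use $(1-\rho)^2\ge(1-\tau)\rho^2-1/\tau$. Altogether, for small $\tau$,
$$\mathcal E(x)\ge Z+(1-\tau)(T+\tau mQ)-O(\tau^2m^2). \tag{15}$$
Comparing with the upper bound, and using $H=O(m)$, we get $T=O(\tau m^2)$.

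Now choose one copy of each $g_c$ independently and uniformly. By Markov's inequality, for some choice the six pairs of chosen copies have total stress $O(\tau)$, and the rigid pairs between vertices and chosen copies have total stress $O(\tau m)$. By compactness, after an isometry the chosen copies lie within $o(1)$ of $g_0,\dots,g_3$. It follows that $\sum_vU_{c(v)}(x_v)=o(m)$.

By (13), there are signs $s_v$ with $\sum_v\|x_v-s_vf_{c(v)}\|^2=o(m)$. Since the degrees are bounded, the triangle inequality gives $\sqrt Q\ge\sqrt H-o(\sqrt m)$, and so $Q\ge H-o(m)$. Substituting into (15) proves (14).

Fix $\tau$ so small that the $o(m)$ term in (14) has magnitude at most $\zeta m/2$. An estimate of $\mathrm{OPT}_2$ within $\tau\zeta m^2/2$ then determines the maximum cut within $\zeta m/2$. Rounding the dissimilarities to rationals with relative precision $1/n$ changes the optimum by only $O(n)$. The theorem follows with $\epsilon:=\tau\zeta/100$, and the aspect ratio is $O(\sqrt n)$. ∎
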